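# Counting the Landmarks That EL-Isomap Needs to Unwrap Flat Cylinders and Tori

Claude

*Autonomous unpublished manuscript*

Extensive landmark Isomap (EL-Isomap) embeds each point from a subset of the landmarks, and was proposed as an efficient way to unwrap manifolds with loops. We study its cost on flat $d$-dimensional cylinders and tori with $b$ independent loops.

For accuracy, with exact geodesic distances and generic landmarks, embedding every point correctly requires $d(b+1)+1$ landmarks, however the subsets are chosen. This number suffices for almost every lattice of periods, and $(d+1)(b+1)$ always suffices. If the periods are known only approximately, no bounded rule that embeds a point from its distances to fixed landmarks is exact everywhere with fewer than $d(b+1)$ landmarks. For $b\ge2$, this is sharp for almost every lattice.

Stability costs much more. On every flat torus of volume one, subsets with faithful distances keep the noise amplification bounded only if the number $n$ of landmarks is $\exp(\Omega(d/\log^4 d))$. On a random torus of volume one and large dimension, with high probability, the best amplification that such subsets can guarantee has order $\sqrt{d/\log n}$ for $d^3\le n\le 2^d$.

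## 1. Introduction

Manifold learning seeks low-dimensional coordinates for data lying on a manifold. Isomap [1] computes them from all geodesic distances, and landmark Isomap (L-Isomap [2]) from the distances to $n$ landmarks. If the manifold is isometric to a convex region of $\mathbb R^d$, then $d+1$ landmarks give an exact embedding.

Manifolds with loops need other ideas. Some methods tear the manifold explicitly [3, 4], and others select landmarks so as to preserve its homology [5, 6]. Liang, Qiao, and Xu [7] introduced EL-Isomap, which embeds each point from its own *available* subset of the landmarks, and observed that it unrolls a cylinder. Their guarantees apply when the available landmarks span the latent space and have faithful distances to the point. Arias-Castro, Javanmard, and Pelletier [8] later proved nonasymptotic bounds for trilateration in terms of the *half-width* of the landmarks used. These results assume that a good subset is given. We know of no earlier bound on how many landmarks a manifold with loops needs before such subsets exist, beyond the trivial $d+1$.

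We answer this question for flat cylinders and tori, where the correct coordinates are unambiguous up to periods. There are three contributions.

First, we find the number of generic landmarks needed for accuracy. It is $d(b+1)+1$ for almost every lattice of rank $b$, and at most $b$ more for the others (Theorems 7 and 10).

Second, we quantify the conflict, described informally in [7], between spreading the landmarks and keeping their distances faithful. The resulting limits hold on every flat torus, and we determine the optimal order on most tori of large dimension (Theorems 8 and 11).

Third, we show that the trilateration formula is not responsible for the count. When the periods are uncertain, every bounded pointwise rule with fixed landmarks needs $d(b+1)$ of them to be exact everywhere (Theorem 9). Theorem 13 attains this bound for almost every lattice of rank $b\ge2$.

Section 2 gives the setting and the lower bounds. Section 3 gives the selection strategies, and Section 4 works out examples. A discussion and a conclusion close the paper.

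## 2. From Convex Regions to Manifolds with Loops

### 2.1. The Manifolds and the Algorithm

Let $\Lambda\subset\mathbb R^d$ be a lattice of rank $b$, $1\le b\le d$, with span $U$. Fix $h>0$ and put
$$\Omega=\{x\in\mathbb R^d:\operatorname{dist}(x,U)\le h\},\qquad M=\Omega/\Lambda .$$
This is a cylinder if $b<d$ and a torus if $b=d$. The elements of the coset $x+\Lambda$ are the *lifts* of the point $x$, and a point is embedded correctly if the output is one of its lifts. Let $\ell$ be the length of a shortest nonzero vector of $\Lambda$, let $\mu$ be the diameter of $M$, and let
$$V=\{z\in\mathbb R^d:|z|\le|z-\lambda|\text{ for all }\lambda\in\Lambda\}$$
be the Voronoi cell. Matrix norms are Frobenius norms. The letters $c,C$ denote positive absolute constants.

A landmark *configuration* is given by lifts $Y_1,\dots,Y_n$. The geodesic distances from $x$ to the landmarks are
$$r_i(x)=\min_{\lambda\in\Lambda}|x+\lambda-Y_i| .$$
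The configuration is *concentrated* if it lies in an open ball of radius $\ell/4$. The geodesic distances between landmarks then equal $|Y_i-Y_j|$, so the classical scaling step of EL-Isomap recovers the $Y_i$ up to a rigid motion. All our constructions are concentrated. The lower bounds do not assume this.

Suppose that the available subset $S$ has $m$ elements and affinely spans $\mathbb R^d$. Let $\bar Y$ be its mean, and let $Z$ have columns $z_i=Y_i-\bar Y$, $i\in S$. The embedding formula (10) of [7] can be written as
$$y_S=\bar Y-\tfrac12(ZZ^T)^{-1}\sum_{i\in S}z_i\,(r_i^2-|z_i|^2).\tag{1}$$
Expanding squares and using $\sum z_i=0$ gives, for every $v\in\mathbb R^d$,
$$y_S-v=\tfrac12(ZZ^T)^{-1}\sum_{i\in S}z_i\,\big(|v-Y_i|^2-r_i^2\big).\tag{2}$$

Landmark $i$ is *faithful* to a lift $v$ of $x$ if $r_i(x)=|v-Y_i|$, that is, if $Y_i\in v+V$. A subset is *valid* for $x$ if it spans and all its members are faithful to one and the same lift. By (2), the output is then that lift, which is the content of the accuracy theorem [7, Theorem 5]. The configuration *unwraps* $M$ if every point has a valid subset.

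The half-width [8] of $S$ is
$$\omega(S)=\sqrt{\gamma_d/m},$$
where $\gamma_d$ is the least eigenvalue of $ZZ^T$, as in the stability theorem [7, Theorem 6]. By (1), errors of root mean square $\eta$ in the $r_i^2$ move the output by exactly $\eta/(2\omega(S))$ in the worst case. We call $1/(2\omega(S))$ the *noise amplification*. For comparison, a regular simplex inscribed in a ball of volume one has $\omega^2\ge1/(2\pi e)$ in every dimension.

### 2.2. Known Results

The following results will be used.

**Theorem 1** (Lebesgue covering theorem [9]). *If a $b$-dimensional cube is covered by finitely many closed sets, none of which meets two opposite facets, then some $b+1$ of the sets have a common point.*

**Theorem 2** (Gaussian separation [10]). *Under a Gaussian law with covariance $\sigma^2I$, the probabilities of two Borel sets at distance at least $D$ have product at most $e^{-D^2/(4\sigma^2)}$.*

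**Theorem 3** (shadows of convex bodies [11]). *For every convex body $K\subset\mathbb R^d$ of volume one there is a linear map $A$ with $|\det A|=1$ such that every orthogonal projection of $AK$ onto a hyperplane has $(d-1)$-volume at least one.*

**Theorem 4** (reverse Minkowski theorem [12]). *If all sublattices of a lattice $L\subset\mathbb R^k$ have determinant at least one, then $\sum_{y\in L}e^{-\pi t^2|y|^2}\le 3/2$ for $t\ge10(\log k+2)$.*

Call a torus of volume one *round* if $\mu\le2\ell$ and the Euclidean ball of radius $\mu$ has volume at most $d^3$. This ball contains $V$, so $cd\le\mu^2\le Cd$ on a round torus.

**Theorem 5** (random tori [13, 14]). *For a Haar-random lattice of determinant one, the torus is round with probability tending to one as $d\to\infty$.*

The volume bound follows from [13, Theorem 1.2]. By Siegel's mean value theorem [14], the ball of radius $\ell$ has volume at least $1/d$ with probability at least $1-1/d$. Together these give $\mu/\ell\le d^{4/d}$.

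### 2.3. Limits on the Accuracy of EL-Isomap

A configuration is *generic* if any $d+1$ landmarks are affinely independent and
$$\sum_{i=1}^n\langle\lambda_i,Y_i\rangle\ne0\quad\text{whenever }\lambda_1,\dots,\lambda_n\in\Lambda\text{ are not all zero.}\tag{3}$$
If the data are drawn independently from a density on $M$, then almost surely every choice of distinct data points and of their lifts is generic. The next two results therefore apply to every strategy that selects landmarks from such data.

**Lemma 6** (faithfulness graph). *For a generic configuration and any $x$, the bipartite graph joining each landmark to the lifts of $x$ to which it is faithful is a forest.*

*Proof.* A cycle gives distinct landmarks $i_1,\dots,i_k$ and distinct lifts $v_1,\dots,v_k$, with $k\ge2$ and $v_{k+1}=v_1$, such that $|v_j-Y_{i_j}|^2=|v_{j+1}-Y_{i_j}|^2$. Summing over $j$ gives $\sum_j\langle v_j-v_{j+1},Y_{i_j}\rangle=0$, contrary to (3). □

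**Theorem 7** (landmarks needed for accuracy). *For every generic configuration with $n\le d(b+1)$, there is a nonempty open set $G\subset M$ whose points have no valid subset. Moreover, at almost every $x\in G$, the output $y_S$ is incorrect for every spanning subset $S$.*

*Proof.* (i) Let $Q$ be the set of $v\in\Omega$ for which $v+V$ contains at least $d+1$ landmarks. It is compact, so the complement $G$ of its image in $M$ is open. No point of $G$ has a valid subset.

Suppose that $G$ is empty. Then the translates $Q-\lambda$, $\lambda\in\Lambda$, cover $U$. Theorem 1, applied to a cube in $U$ of side greater than $\operatorname{diam}Q$, gives a point with $b+1$ lifts in $Q$. The faithfulness graph on these lifts and the $n$ landmarks has at least $(b+1)(d+1)$ edges. By Lemma 6 it has at most $n+b$ edges. Hence $n\ge d(b+1)+1$, a contradiction.

(ii) Fix a spanning subset $S$ and vectors $\lambda,\lambda_i\in\Lambda$, $i\in S$. Consider the $x\in\Omega$ lying over $G$ for which each $i\in S$ is faithful to $x+\lambda_i$ and $y_S=x+\lambda$. If there are any, the $\lambda_i$ are not all equal. By (2),
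$$\sum_{i\in S}z_i\big(|x+\lambda-Y_i|^2-|x+\lambda_i-Y_i|^2\big)=0 .$$
The left side is affine in $x$, and its linear part has trace
$$-\frac2m\sum_{i\in S}\Big\langle Y_i,\;m\lambda_i-\sum_{j\in S}\lambda_j\Big\rangle ,$$
which is nonzero by (3). So these $x$ form a null set. There are only countably many choices of $S,\lambda,\lambda_i$. □

### 2.4. Limits on the Stability of EL-Isomap

The set $G$ can be made small by crowding the landmarks together, but this reduces the half-width. The next theorem limits the half-width at most points, for all configurations.

**Theorem 8** (landmarks needed for stability). *Let $M$ be any flat $d$-torus of volume one, with any $n\ge d+1$ landmarks. Outside a set of volume at most $1/n$, every valid subset $S$ satisfies*
$$\omega(S)^2\le\min\left\{\frac{9\log^2n}{2d},\;C\log^2(2d)\sqrt{\frac{\log n}{d}}\right\}.\tag{4}$$
*If $M$ is round, it also satisfies*
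$$\omega(S)^2\le C\,\frac{\log n}{d}.\tag{5}$$

In particular, giving every point a valid subset of half-width at least $\omega_0$ requires $n\ge\exp(c\,\omega_0^4\,d/\log^4(2d))$ on every torus, and $n\ge\exp(c\,\omega_0^2d)$ on a round one.

*Proof.* (i) Put $g(u)=\operatorname{vol}(V\cap(V+u))$. The points having a lift to which both $i$ and $j$ are faithful occupy volume $g(Y_i-Y_j)$. Discard these points for all pairs with $g(Y_i-Y_j)\le n^{-3}$. This removes volume at most $1/n$.

At a remaining point, any two landmarks of a valid subset differ by a vector $u$ with $g(u)>n^{-3}$. Hence, for every linear map $A$,
$$\omega(S)^2\|A\|^2\le\frac{\|AZ\|^2}{m}=\frac1{2m^2}\sum_{i,j\in S}|A(Y_i-Y_j)|^2\le\frac12\sup_{g(u)>n^{-3}}|Au|^2.\tag{6}$$
We apply (6) with three choices of $A$. From now on, $g(u)>n^{-3}$.

(ii) The set $V\cap(V+u)$ lies in the ball with center $u/2$ and radius $(\mu^2-|u|^2/4)^{1/2}$. On a round torus this gives
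$$n^{-3}<d^3\exp\big(-d|u|^2/(8\mu^2)\big),$$
so $|u|^2\le C\log n$. Taking $A=I$ proves (5).

(iii) Take $A$ from Theorem 3 for $K=V$. For a unit vector $\theta$, the function
$$t\mapsto\operatorname{vol}\big(AV\cap(AV+t\theta)\big)$$
is log-concave by the Brunn–Minkowski inequality. For $t\ge0$ it is the integral of $(\text{chord length}-t)_+$ over the projection of $AV$ along $\theta$. Its value at $0$ is therefore $1$, and its right derivative there is at most $-1$. It follows that $g(u)\le e^{-|Au|}$, so $|Au|\le3\log n$. Since $|\det A|=1$ implies $\|A\|^2\ge d$, the first bound in (4) follows.

(iv) For the second bound we first find a subtorus on which measure concentrates, using a variant of the canonical filtration employed in [12]. Put $\alpha_j=(ej/d)^{1/4}$, so that $\alpha_1\cdots\alpha_d>1$. Choose a sublattice $\Lambda'\subset\Lambda$, of rank $k$ say, minimizing
$$\frac{\det\Lambda'}{\alpha_1\cdots\alpha_k}.$$
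The zero lattice gives $1$ and $\Lambda$ gives less, so $k\ge1$. Minimality also gives $\Lambda'=\Lambda\cap W$, where $W=\operatorname{span}\Lambda'$.

If $N$ is a saturated sublattice of rank $j$ in the dual of $\Lambda'$, then minimality yields
$$\det N=\frac{\det(\Lambda'\cap N^\perp)}{\det\Lambda'}\ge\alpha_k^{-j}.$$
So Theorem 4 applies to $\alpha_k(\Lambda')^*$. Put
$$\sigma^2=\frac{100(\log d+2)^2\alpha_k^2}{2\pi}\le C\log^2(2d)\sqrt{k/d}.\tag{7}$$
Let $\nu$ be the uniform probability measure on $T=W/\Lambda'$. By Poisson summation, the centered Gaussian on $W$ with covariance $\sigma^2I$ projects to a measure on $T$ that is at least $\nu/2$. Theorem 2 now gives
$$\nu(X)\,\nu(X')\le4\exp\big(-\operatorname{dist}(X,X')^2/(4\sigma^2)\big)\tag{8}$$
for Borel sets $X,X'\subset T$. By Markov's inequality, a ball of radius $3\sigma\sqrt k$ in $T$ has $\nu$-measure at least $7/9$. Any two such balls meet, so $\operatorname{diam}T\le6\sigma\sqrt k$.

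(v) Let $P$ be the orthogonal projection onto $W$, and let $f(x)=\operatorname{dist}(x,\Lambda)^2$. Define on $M$
$$H_u(x)=\tfrac12|u|^2-f(x)-f(x-u)+2f(x-u/2).$$
This function has three properties.

* It is nonnegative, because $f-|\cdot|^2$ is concave. It vanishes on $V\cap(V+u)$, by the convexity of $V$ and the parallelogram law.
* Its mean over any coset of $T$ is at least $|Pu|^2/2$. Indeed, translations in $W$ preserve coset means, so $H_u-H_{u-Pu}$ has mean $|Pu|^2/2$, and $H_{u-Pu}\ge0$.
* It is $C\sigma\sqrt k$-Lipschitz along each coset. Indeed, $\nabla f\in2V$ almost everywhere, and $PV$ lies in the Voronoi cell of $\Lambda'$ in $W$, whose circumradius is $\operatorname{diam}T$.

Since $g(u)>n^{-3}$, the zero set of $H_u$ has measure at least $n^{-3}$ in some coset. By (8), the points of that coset at distance at least $D$ from these zeros have measure at most $4n^3e^{-D^2/(4\sigma^2)}$. The mean distance to the zeros is thus at most $C\sigma\sqrt{\log n}$. The last two properties give
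$$|Pu|^2\le C\sigma^2\sqrt{k\log n}.$$
Apply (6) with $A=P$, for which $\|P\|^2=k$, and use (7). □

### 2.5. Relation between EL-Isomap and Arbitrary Embedding Rules

We now allow (1) to be replaced by any function of the $n$ distances. For a $d\times b$ matrix $B$ of rank $b$, let $M_B$ be the manifold with lattice $B\mathbb Z^b$. Let $r(B,x)\in\mathbb R^n$ be the vector of distances from $x\in M_B$ to fixed landmarks $Y_1,\dots,Y_n$.

An *embedding rule* is any map $F:\mathbb R^n\to\mathbb R^d$ with $|F|\le R$. It may be discontinuous, and it may depend on the landmarks, on an estimate $B_0$ of the periods, and on the precision $\delta$ of that estimate. Its error is
$$e_\delta(F)=\sup_{\|B-B_0\|\le\delta}\ \sup_{x\in M_B}\ \operatorname{dist}\big(F(r(B,x)),\,x+B\mathbb Z^b\big).$$
For concentrated landmarks, the distances between landmarks are the same for all $B$ near $B_0$, so they carry no further information.

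**Theorem 9** (landmarks needed by any rule). *Given $B_0$, $h$, and $R$, there are $\kappa,\delta_0>0$ such that*
$$e_\delta(F)\ge\kappa\delta$$
*for every configuration of $n<d(b+1)$ landmarks, generic or not, every embedding rule $F$, and every $0<\delta\le\delta_0$.*

*Proof.* Let $\beta$ be the least singular value of $B_0$. Put $\rho=2R/\beta+2$ and $\delta_0=\min\{h,\beta/(2\rho+5)\}$. Suppose that $e_\delta(F)\le\varepsilon$, where $0<\varepsilon\le\delta$. It suffices to prove that $\delta\le K\varepsilon$, with $K$ depending only on $b$ and $\rho$.

(i) Let $N=d(b+1)$, and let $p=(E,w)$ range over the sphere of radius $\delta$ in $\mathbb R^{d\times b}\times\mathbb R^d=\mathbb R^N$. For $t\in\mathbb R^b$ put
$$B_\pm=B_0\pm E,\qquad \Delta(p,t)=r(B_+,B_+t+w)-r(B_-,B_-t-w).$$
The map $\Delta$ is continuous and odd in $p$.

If $\Delta(p,t)=0$, the rule gives the same output $y$ in both situations. So there are $s_\pm\in t+\mathbb Z^b$ with $|B_\pm s_\pm\pm w-y|\le\varepsilon$. It follows that $|s_\pm|\le\rho$ and
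$$|B_0(s_+-s_-)+E(s_++s_-)+2w|\le2\varepsilon .$$
Hence $\beta|s_+-s_-|\le2\delta(\rho+2)<\beta$, and the integer vector $s_+-s_-$ is zero. We have shown that
$$\Delta(p,t)=0\ \Longrightarrow\ \text{some }s\in t+\mathbb Z^b\text{ has }|s|\le\rho\text{ and }|Es+w|\le\varepsilon.\tag{9}$$

(ii) Define
$$\varphi(p,s)=(2\varepsilon-|Es+w|)_+(\rho+1-|s|)_+,\qquad
\psi(p,t)=\frac{\sum_s\varphi(p,s)\,s}{\max\{\varepsilon,\sum_s\varphi(p,s)\}},$$
with sums over $s\in t+\mathbb Z^b$. The map $\psi$ is continuous, bounded, and even in $p$. Fix $a\in\mathbb R^b$ lying on no rational affine hyperplane. We claim that the system
$$\Delta(p,t)=0,\qquad t-a-\psi(p,t)=0\tag{10}$$
has a solution. This is a parametrized Borsuk–Ulam statement (compare [15]), which we verify directly.

Pad $\Delta$ with zeros to have $N-1$ components. Pairs consisting of a map to $\mathbb R^{N-1}$ that is odd in $p$ and a map to $\mathbb R^b$ that is even in $p$ are sections of a vector bundle over $\mathbb{RP}^{N-1}\times\mathbb R^b$. The rank of this bundle equals the dimension of its base. Deform the section in (10) linearly to $(p_1,\dots,p_{N-1},t)$. Since $\psi$ is bounded, all zeros of the homotopy lie in a compact set. The final section has exactly one zero, and it is nondegenerate. Invariance of the mod 2 intersection number proves the claim.

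(iii) At a solution of (10), statement (9) gives $\sum_s\varphi(p,s)\ge\varepsilon$. So $a=t-\psi(p,t)$ is a convex combination of the integer points $t-s$ with $\varphi(p,s)>0$. By the choice of $a$, these points affinely span $\mathbb R^b$. We obtain affinely independent $s_0,\dots,s_b\in t+\mathbb Z^b$ with
$$|s_j|\le\rho+1,\qquad|Es_j+w|\le2\varepsilon .$$
The matrix $J$ with columns $s_j-s_0$, $1\le j\le b$, belongs to a finite set of invertible integer matrices determined by $b$ and $\rho$. Since $\|EJ\|\le4\sqrt b\,\varepsilon$, we get $\|E\|\le K'\varepsilon$ with $K'=K'(b,\rho)$. Also $|w|\le2\varepsilon+(\rho+1)\|E\|$. Therefore $\delta=|p|\le K\varepsilon$. □

The number $d(b+1)$ counts the coordinates of a point together with those of all the periods. A rule is asked for only $d$ of these numbers, yet it needs as many measurements as there are unknowns.

## 3. Strategies That Attain the Bounds

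### 3.1. Selecting the Landmark Set for Accuracy

A lattice of rank $b$ is *primitive* if no point has more than $b+1$ nearest lattice points. By Voronoi's reduction theory, almost every lattice is primitive, and a lattice of rank at most two is primitive or has an orthogonal basis [16]. A *window* is a set of $d+1$ consecutively numbered landmarks.

**Theorem 10** (accurate selection). *Let $n=d(b+1)+1$ if $\Lambda$ is primitive or has an orthogonal basis, and let $n=(d+1)(b+1)$ otherwise. Arbitrarily near the origin there is a nonempty open set of configurations of $n$ landmarks for which every point of $M$ has a valid window.*

*Proof.* (i) Call a configuration *ordered* if $\langle Y_i,\lambda\rangle$ is strictly monotone in $i$ for each facet normal $\lambda$ of $V$. This condition is open, and it holds for points listed along almost any line. Choose an ordered configuration in a small ball, with any $d+1$ landmarks affinely independent. Each half-space defining a cell $v+V$ contains an initial or final segment of the landmarks. So the landmarks faithful to a given lift are consecutive.

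If $\Lambda$ is primitive, compactness shows that every sufficiently small ball meets at most $b+1$ Voronoi cells, wherever it is centered. If $\Lambda$ has an orthogonal basis $\lambda_1,\dots,\lambda_b$, then landmark $i$ is faithful to
$$x+\sum_{j=1}^b\left\lfloor\frac{\langle Y_i-x,\lambda_j\rangle}{|\lambda_j|^2}+\frac12\right\rfloor\lambda_j ,$$
and each coefficient changes at most once as $i$ increases. In both cases, $b+1$ cells suffice to cover the $d(b+1)+1$ landmarks. One of these cells contains a window.

(ii) For a general lattice, consider points $p_0,\dots,p_b$ near the origin. Suppose that, for some $x$, every $p_j$ has two distinct nearest lifts $x+\lambda_j$ and $x+\lambda_j'$. Then
$$2\langle\lambda_j-\lambda_j',x-p_j\rangle=|\lambda_j'|^2-|\lambda_j|^2,\qquad 0\le j\le b .$$
The $b+1$ nonzero vectors $\lambda_j-\lambda'_j$ are linearly dependent. Eliminating $x$ gives one of countably many nontrivial affine equations in $(p_0,\dots,p_b)$. Choose the $p_j$ to avoid all of them.

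By compactness of $M$ there is $\rho>0$ such that, for every $x$, the ball of radius $\rho$ about some $p_j$ lies in the interior of the cell of a lift of $x$. Place $d+1$ affinely independent, consecutively numbered landmarks in each of the $b+1$ balls. □

### 3.2. Selecting the Landmark Set for Stability

The construction uses random simplices and a net, in the manner of Rogers's covering argument [17]. The main step shows that a wide simplex fits in a single cell with probability at least a small negative power of $n$.

**Theorem 11** (stable selection). *Let $M$ be a round torus of sufficiently large dimension $d$, and let $d^3\le n\le2^d$. There is a concentrated configuration of at most $n$ landmarks for which every point has a valid window $S$ with*
$$\omega(S)^2\ge c\,\frac{\log n}{d}.$$

*Proof.* Put
$$\tau=\frac{\log n}{300d},\qquad D=\frac{\tau\ell}4,\qquad\sigma^2=\frac{D^2}{8\log n},\qquad\sigma_0^2=\frac{\ell^2}{256d}.$$
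Then $\tau\le1/16$ and $\sigma<\sigma_0$. Fix $x\in M$. For each lift $v$, define the *core* $K_v=v+(1-\tau)V$ and the larger set $C_v=v+(1-\tau/2)V$. The cell $V$ contains the ball of radius $\ell/2$. Hence $C_v$ contains the $D$-neighborhood of $K_v$, and $v+V$ contains the $D$-neighborhood of $C_v$.

(i) Let $q\sim N(0,\sigma_0^2I)$. Let $v(z)$ be the lift nearest to $z$, and put $\Phi(z)=z+\tau(v(z)-z)$. Up to null sets, $\Phi$ is a bijection from $\mathbb R^d$ onto the union of the cores. It has Jacobian $(1-\tau)^d$ and moves each point by at most $\tau\mu\le2\tau\ell$. Since $\mathbb E|q|\le\ell/16$,
$$\mathbb E\big(|\Phi(q)|^2-|q|^2\big)\le\tau\ell^2/4+4\tau^2\ell^2\le\tau\ell^2/2 .$$
A change of variables and Jensen's inequality give
$$\Pr\Big(q\in\bigcup_vK_v\Big)=(1-\tau)^d\,\mathbb E\exp\left(-\frac{|\Phi(q)|^2-|q|^2}{2\sigma_0^2}\right)\ge e^{-66\tau d}\ge n^{-1/4}.\tag{11}$$

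(ii) Write $q=p+\sigma\xi$, where $p\sim N(0,(\sigma_0^2-\sigma^2)I)$ and $\xi\sim N(0,I)$ are independent, and condition on $p$. By Theorem 2, the conditional probabilities of two sets at distance at least $D$ have product at most $n^{-2}$.

If some core $K_v$ has conditional probability at least $1/n$, then
$$\Pr(p+\sigma\xi\notin C_v\mid p)\le1/n.\tag{12}$$
Otherwise the union of the cores has conditional probability at most $3/n$. For if it had more, the cores could be split into two groups, each of probability greater than $1/n$, at distance at least $D$ from each other.

Markov's inequality applied to $e^{|\xi|^2/4}$ also gives
$$\Pr(|p|>\ell/5)\le\Pr(|\xi|>3.2\sqrt d)\le2^{d/2}e^{-2.56d}\le1/n.$$
Together with (11), this shows that, with probability at least $n^{-1/4}-4/n$, we have $|p|\le\ell/5$ and (12) holds for some $v$.

(iii) Place a uniformly rotated regular simplex with center $p$ and circumradius $\sigma\sqrt d/2\le\ell/32$. Its half-width is $\sigma/2$.

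Suppose that (12) holds. The convex set $C_v$ then contains $p$, since its conditional probability exceeds $1/2$. So a ray from $p$ that has left $C_v$ never returns. The length of $\xi$ is independent of its direction and exceeds $\sqrt d/2$ with probability at least $1/2$. Each vertex therefore lies outside $C_v$ with probability at most $2/n$, and all $d+1$ vertices lie in $C_v$ with probability at least $1/2$.

Thus, with probability at least $n^{-1/4}/4$, we have $|p|\le\ell/5$ and the simplex lies in some $C_v$.

(iv) Draw $\lfloor n/(d+1)\rfloor$ such simplices independently. Keep those with $|p|\le\ell/5$, and number their vertices simplex by simplex. The configuration is concentrated because $1/5+1/32<1/4$.

For a fixed $x$, the probability that no retained simplex lies in any $C_v$ is at most $\exp(-cn^{3/4}/d)\le\exp(-cd^{5/4})$. The torus has a $D$-net of size at most $(1+2\mu/D)^d\le(Cd)^d$. For large $d$, some outcome therefore works at every net point. The margin $D$ between $C_v$ and the boundary of $v+V$ then supplies a valid simplex for every point of $M$. Finally,
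$$\sigma^2/4\ge c\,\ell^2\log n/d^2,\qquad \ell^2\ge\mu^2/4\ge cd,$$
which gives the stated half-width. □

### 3.3. Selecting an Available Subset

A valid window can be found without knowing the lattice.

**Subalgorithm for Available Landmark Selection**

*Input.* The landmark coordinates and the exact distances $r_1(x),\dots,r_n(x)$.

*Output.* An available subset for $x$.

*Step 1.* Compute $y_S$ from (1) for every spanning window $S$.

*Step 2.* Accept $S$ if $|y_S-Y_i|=r_i(x)$ for all $i\in S$.

*Step 3.* Return an accepted window of largest half-width.

After the matrices of the windows have been precomputed, this takes $O(nd^2)$ arithmetic operations per point.

**Theorem 12** (correctness of the test). *For a concentrated configuration and almost every $x\in M$, the accepted windows are exactly the valid ones.*

*Proof.* Valid windows are accepted by (2). Conversely, fix a spanning window $S$ and vectors $\lambda_i\in\Lambda$, $i\in S$, and put $Y_i'=Y_i-\lambda_i$. Where $r_i(x)=|x-Y_i'|$ for all $i\in S$, the output is a polynomial map $y(x)$.

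If $S$ is accepted on a subset of positive measure of this region, then $|y(x)-Y_i|^2=|x-Y_i'|^2$ holds identically. Setting $x=Y_j'$ gives first $y(Y_j')=Y_j$ and then $|Y_i-Y_j|=|Y_i'-Y_j'|$. Hence $|\lambda_i-\lambda_j|\le2|Y_i-Y_j|<\ell$. All the $\lambda_i$ are thus equal, and $S$ is valid throughout the region. There are countably many regions. □

### 3.4. An Embedding Rule with the Fewest Landmarks

**Theorem 13** (sharpness for arbitrary rules). *Let $R>\operatorname{diam}M_{B_0}$. Put $n=\max\{d(b+1),2d+1\}$ if $B_0\mathbb Z^b$ is primitive, and $n=(d+1)(b+1)$ otherwise. There are a concentrated configuration of $n$ landmarks, a number $\delta>0$, and an embedding rule $F$ with $e_\delta(F)=0$.*

*Proof.* Write $\Lambda=B_0\mathbb Z^b$ and $M=M_{B_0}$.

(i) Since $n>2d$, almost every configuration *separates* $M$, meaning that $r(B_0,\cdot)$ is injective. This is a standard dimension count (see [18]). If distinct points $x,x'$ have equal distances to the landmarks, each $Y_i$ lies on the bisector of some $x+\lambda_i$ and $x'+\lambda_i'$. For fixed lattice vectors, such triples $(x,x',Y)$ lie in a manifold of dimension $2d+n(d-1)<nd$. Its projection to configuration space is null.

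(ii) We find a separating configuration, arbitrarily near the origin, with the following property.

> (P) Every $x\in M$ has a lift $v$ and $d$ landmarks that are faithful only to $v$ and that, together with $v$, are affinely independent.

Property (P) holds at $x$ whenever $d+1$ affinely independent landmarks are faithful only to $v$, because $v$ cannot lie on all facet hyperplanes of their simplex. Part (ii) of the proof of Theorem 10 therefore settles the case $n=(d+1)(b+1)$.

Let $\Lambda$ be primitive. Choose a unit vector $\theta\in U$ orthogonal to no vertex of $V\cap U$. Take $n$ points in general position, with no hyperplane through $d$ of them parallel to $\theta$. Compress them more and more along $\theta$, shrink them toward the origin, and perturb them slightly. This gives a sequence of generic separating configurations tending to the origin, in which all hyperplanes through $d$ landmarks tend to $\theta^\perp$.

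Suppose that (P) fails for infinitely many of these configurations. After passing to a subsequence, it fails at points $x_k\to x_*$ in $\Omega$. For large $k$, a lift $x_k+\lambda$ can have a faithful landmark only if $x_*+\lambda\in V$. So the number of such lifts is $j+1$ for some $j\le b$. By Lemma 6, at most $j$ landmarks are faithful to more than one lift.

If $j<b$, then $n-j>d(j+1)$. Some lift then has $d+1$ landmarks faithful only to it, and (P) holds at $x_k$.

If $j=b$, then $n-b>(d-1)(b+1)$, so some lift $v=x_k+\lambda$ has $d$ such landmarks. The point $x_*+\lambda$ has $b+1$ nearest lattice points, so by primitivity its projection to $U$ is a vertex of $V\cap U$. Thus $v$ stays bounded and away from $\theta^\perp$. For large $k$ it lies off the hyperplane through those $d$ landmarks, and again (P) holds at $x_k$. This is a contradiction.

(iii) Fix $x_0\in M$, with $v$ and $d$ landmarks as in (P). For $(B,x)$ near $(B_0,x_0)$, the corresponding lift remains nearest to these landmarks and stays on the same side of their hyperplane. It is therefore determined by its $d$ distances to them. Its norm is at most $R$, provided the landmarks are near enough to the origin and the neighborhood is small enough.

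By separation and compactness, there is an open set $O\ni r(B_0,x_0)$ such that this local formula is correct whenever $r(B,x)\in O$ and $B$ is near enough to $B_0$. Finitely many such sets cover the compact set $r(B_0,M)$. For small $\delta$ they cover all distance vectors arising with $\|B-B_0\|\le\delta$. On such a vector, let $F$ apply the formula of the first set containing it, and elsewhere put $F=0$. □

## 4. Examples

### 4.1. Surface Case

The cylinder used in [7] has $d=2$ and $b=1$. By Theorems 7 and 10, the least number of generic landmarks that unwrap it is five. For every flat two-dimensional torus the number is seven. For a nonrectangular torus with sufficiently small uncertainty in its periods, Theorems 9 and 13 show that the best embedding rule needs exactly six.

### 4.2. Cubic Case

On $\mathbb R^d/\mathbb Z^d$, choose the landmarks independently and uniformly from a ball of radius less than $1/4$ about the origin. This models the random selection from a central region proposed in [7]. At $x=(1/2,\dots,1/2)$, landmarks are faithful to the same lift exactly when they share an orthant. A valid subset therefore exists with probability at most
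$$\binom n{d+1}2^{-d^2}\le\frac1{2(d+1)!}\qquad\text{for }n\le2^{d-1}.$$
The ordered selection of Theorem 10 needs only $d^2+d+1$ landmarks, an exponential improvement.

The same torus shows that Theorem 7 needs genericity. The $2d+1$ landmarks $0,\pm e_j/5$ unwrap it: for a lift $v\in[-1/2,1/2]^d$, take $0$ and the $d$ landmarks whose signs match those of $v$. This relies on exact alignment with the periods. For $d\ge2$, Theorem 9 shows that no embedding rule using these landmarks stays exact once the periods are uncertain.

## 5. Discussion

The factor $b+1$ is topological. It is the least number of open sets, each contractible in the manifold, that cover a $b$-torus. The same multiplicity governs rounding schemes built from partitions of Euclidean space [19]. In our setting it multiplies the number of measurements. The stability bounds have a different source, namely the small overlap between a high-dimensional Voronoi cell and its translates.

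The results concern flat manifolds and methods that embed one point at a time. A method that pools many points, or uses distances between widely spread landmarks, may estimate the periods and so escape Theorem 9. Theorem 8 concerns valid subsets, and Theorem 12 uses exact distances. We have not analyzed subset selection from noisy graph distances.

Two gaps remain. For lattices that are neither primitive nor rectangular, the least number of generic landmarks lies between $d(b+1)+1$ and $(d+1)(b+1)$. We also do not know whether (5) holds on every torus.

## 6. Conclusion

On flat cylinders and tori with $b$ loops, EL-Isomap needs $d(b+1)+1$ generic landmarks to embed every point, and this is sharp for almost every lattice. When the periods are uncertain, no bounded pointwise rule with fixed landmarks can lower that count by more than one. On round tori of large dimension, the optimal noise amplification of valid subsets has order $\sqrt{d/\log n}$ for $d^3\le n\le2^d$. On these tori, accuracy takes quadratically many landmarks, while the stability available on a ball takes exponentially many.

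## References

[1] J. B. Tenenbaum, V. de Silva, and J. C. Langford, "A global geometric framework for nonlinear dimensionality reduction," *Science*, vol. 290, pp. 2319–2323, 2000.

[2] V. de Silva and J. B. Tenenbaum, "Sparse multidimensional scaling using landmark points," Tech. Rep., Stanford University, 2004.

[3] J. A. Lee and M. Verleysen, "Nonlinear dimensionality reduction of data manifolds with essential loops," *Neurocomputing*, vol. 67, pp. 29–53, 2005.

[4] D. Kohli, A. Cloninger, and G. Mishne, "LDLE: low distortion local eigenmaps," *Journal of Machine Learning Research*, vol. 22, 2021.

[5] L. Yan, Y. Zhao, P. Rosen, C. Scheidegger, and B. Wang, "Homology-preserving dimensionality reduction via manifold landmarking and tearing," arXiv:1806.08460, 2018.

[6] S. Khourashahi, I. Jahanshahi, B. Wang, and L. Yan, "Homology-preserving dimensionality reduction via adaptive Mapper and landmark Isomap," arXiv:2606.04464, 2026.

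[7] D. Liang, C. Qiao, and Z. Xu, "Enhancing both efficiency and representational capability of Isomap by extensive landmark selection," *Mathematical Problems in Engineering*, vol. 2015, Article ID 241436, 2015.

[8] E. Arias-Castro, A. Javanmard, and B. Pelletier, "Perturbation bounds for Procrustes, classical scaling, and trilateration, with applications to manifold learning," *Journal of Machine Learning Research*, vol. 21, 2020.

[9] W. Hurewicz and H. Wallman, *Dimension Theory*, Princeton University Press, 1941.

[10] B. Maurey, "Some deviation inequalities," *Geometric and Functional Analysis*, vol. 1, pp. 188–197, 1991.

[11] K. Ball, "Shadows of convex bodies," *Transactions of the American Mathematical Society*, vol. 327, pp. 891–901, 1991.

[12] O. Regev and N. Stephens-Davidowitz, "A reverse Minkowski theorem," *Annals of Mathematics*, vol. 199, pp. 1–49, 2024.

[13] O. Ordentlich, O. Regev, and B. Weiss, "New bounds on the density of lattice coverings," *Journal of the American Mathematical Society*, vol. 35, pp. 295–308, 2022.

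[14] C. L. Siegel, "A mean value theorem in geometry of numbers," *Annals of Mathematics*, vol. 46, pp. 340–347, 1945.

[15] T. Schick, R. S. Simon, S. Spież, and H. Toruńczyk, "A parameterized version of the Borsuk–Ulam theorem," arXiv:0709.1774.

[16] A. Schürmann, *Computational Geometry of Positive Definite Quadratic Forms*, American Mathematical Society, 2009.

[17] C. A. Rogers, "A note on coverings," *Mathematika*, vol. 4, pp. 1–6, 1957.

[18] N. Dym and S. J. Gortler, "Low dimensional invariant embeddings for universal geometric learning," arXiv:2205.02956, 2022.

[19] J. Vander Woude, P. Dixon, A. Pavan, J. Radcliffe, and N. V. Vinodchandran, "Geometry of rounding," arXiv:2211.02694, 2022.
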